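# Common Solutions of Families of p-Laplace Equations: Three Exponents or the Müntz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a function $u$ and a distribution $f$ on a bounded open set in $R^N$, $N\ge2$, we consider the set of exponents $p\in(1,\infty)$ for which $u$ is a weak solution of $-\Delta_pu=f$, and we determine which sets occur. If $N=2$, or if $f$ is locally integrable, they are the whole interval and the sets with at most two elements. Thus, in these cases, three exponents force all the others. If $N\ge3$ and $f$ may be any distribution, they are the whole interval and the sets $P$ with $\sum_{p\in P}(p-1)/p^2<\infty$. Each of these is realized by a Lipschitz function $u$, with $f$ the divergence of a bounded field.

## 1. Introduction and Preliminaries

Throughout, $\Omega$ is a nonempty bounded open subset of $R^N$, $N\ge2$. For $p>1$ put $A_p(\xi)=|\xi|^{p-2}\xi$, with $A_p(0)=0$, and $\Delta_pu=\operatorname{div}A_p(\nabla u)$. The mean of $g$ over a set $B$ is written $\langle g\rangle_B$, and $\tau B$ is the ball concentric with a ball $B$ with $\tau$ times its radius. Constants $C$ may change from line to line.

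**Definition 1.** The *exponent set* of $u\in W^{1,1}_{\rm loc}(\Omega)$ and $f\in\mathcal D'(\Omega)$ is
$$P(u,f)=\{p\in(1,\infty):u\in W^{1,p}_{\rm loc}(\Omega),\ -\Delta_pu=f\text{ in }\mathcal D'(\Omega)\}.$$

Three known results will be needed. In the first two, $q>1$ and $V(\xi)=|\xi|^{(q-2)/2}\xi$.

**Lemma 2** (see [1]). *Up to factors depending only on $q$,*
$$(A_q(\xi)-A_q(\eta))\cdot(\xi-\eta)\simeq|V(\xi)-V(\eta)|^2\simeq(|\xi|+|\eta|)^{q-2}|\xi-\eta|^2,$$
*and $|A_q(\xi)-A_q(\eta)|\le C(|\xi|+|\eta|)^{q-2}|\xi-\eta|$.*

**Lemma 3** (see [2, Theorem 6.4]). *There are $C,\alpha>0$, depending only on $N$ and $q$, such that if $h\in W^{1,q}(B)$ and $\Delta_qh=0$ in a ball $B$, then for $0<\tau<1$*
$$\big\langle|V(\nabla h)-\langle V(\nabla h)\rangle_{\tau B}|^2\big\rangle_{\tau B}\le C\tau^\alpha\big\langle|V(\nabla h)-\langle V(\nabla h)\rangle_B|^2\big\rangle_B .$$

**Lemma 4** (see [3], or [4, Theorem 2.1]). *Let $1\le\lambda_1<\lambda_2<\cdots$ be a finite or infinite sequence with $\sum1/\lambda_i<\infty$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $\max_{[0,1-\varepsilon]}|g'|\le C_\varepsilon\max_{[0,1]}|g|$ for all $g\in\operatorname{span}\{x^{\lambda_i}\}$.*

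Resolvent methods for a family of monotone operators usually presuppose a common zero. In 2014, Wei and Tan [5] illustrated this hypothesis by the system
$$-\Delta_{p_i}u=f\ \text{ in }\Omega\quad(i=1,\dots,M),\qquad u=w\ \text{ on }\partial\Omega, \tag{E}$$
in which one function has to solve $M$ Dirichlet problems with the same data. System (E) is overdetermined, and in general it has no solution (see Remark 13). It is therefore natural to ask how independent its equations are.

The difference of two equations in (E) says that a scalar multiple of $\nabla u$ is divergence free, so the closest earlier work concerns the chain rule for the divergence. This rule states that $\operatorname{div}b=\operatorname{div}(rb)=0$ implies $\operatorname{div}(\beta(r)b)=0$. In 2003, Depauw [6] constructed a bounded mixing field whose variants violate the rule. In 2014, Bianchini and Gusev [7] proved the rule for bounded planar fields, while Crippa, Gusev, Spirito and Wiedemann [8] produced very general defects in dimensions $N\ge3$ by convex integration. In those counterexamples $b$ and $r$ are free, whereas here all the fields are prescribed functions of a single gradient. In 2022, Colombo and Tione [9] applied convex integration to very weak solutions of one $p$-Laplace equation. Our solutions are weak solutions in the usual sense.

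*Which subsets of $(1,\infty)$ are exponent sets? In particular, how many equations of the form (E) imply all the others?* We have not found this question in the literature. The interval $(1,\infty)=P(0,0)$ always occurs, and the proper subsets that occur are the following.

| Setting | Proper subsets $P$ that are exponent sets |
|---|---|
| $N=2$, $f\in\mathcal D'(\Omega)$ | those with at most two elements |
| $N\ge2$, $f\in L^1_{\rm loc}(\Omega)$ | those with at most two elements |
| $N\ge3$, $f\in\mathcal D'(\Omega)$ | those with $\sum_{p\in P}(p-1)/p^2<\infty$ |

Section 2 establishes the first two lines and Section 3 the third. The series in the third line is the one in the full Müntz theorem for the powers $x^{p-1}$. At the end of Section 3 we return to (E).

## 2. Exponent Sets in the Plane or for Integrable Data

We first show that two equations already give a gradient bound. The method is the linearization at infinity of Chipot and Evans [10]; see [11] for a recent version for minimizers.

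**Lemma 5.** *If $P(u,f)$ contains two exponents $p<q$, then $u$ is locally Lipschitz.*

*Proof.* For a ball $B\Subset\Omega$ set $M(B)=\langle V(\nabla u)\rangle_B$ and $E(B)=\langle|V(\nabla u)-M(B)|^2\rangle_B$. Let $h\in u+W_0^{1,q}(B)$ satisfy $\Delta_qh=0$, and put $X=\langle|V(\nabla u)-V(\nabla h)|^2\rangle_B$. Testing $\Delta_qu-\Delta_qh=\Delta_pu$ with $u-h$ gives, for every $\zeta\in R^N$,
$$X\le C\big\langle|A_p(\nabla u)-A_p(\zeta)|\,|\nabla u-\nabla h|\big\rangle_B. \tag{1}$$
The function $k(s)=(|\xi|+s)^{q-2}s$ is increasing, so $k(s)t\le k(s)s+k(t)t$. For $\zeta\ne0$, Lemma 2 therefore yields
$$|A_p(\xi)-A_p(\zeta)||\xi-\eta|\le C|\zeta|^{p-q}\big(|V(\xi)-V(\zeta)|^2+|V(\xi)-V(\eta)|^2\big).$$
Choose $V(\zeta)=M(B)$ in (1). For each $\varepsilon>0$ we find $L$ such that $X\le\varepsilon E(B)$ whenever $|M(B)|\ge L$.

If $|M(B)|<L$, take $\zeta=0$. Since $\langle|\nabla h|^q\rangle_B\le\langle|\nabla u|^q\rangle_B\le E(B)+L^2$, Hölder's inequality gives $X\le C(E(B)+L^2)^{p/q}\le\varepsilon E(B)+C_\varepsilon$.

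By Lemma 3, $E(\tau B)\le C\tau^\alpha E(B)+C\tau^{-N}X$. Fixing first $\tau$ and then $\varepsilon$, we obtain
$$E(\tau B)\le\tfrac14E(B)+C_1\mathbf 1_{\{|M(B)|<L\}}. \tag{2}$$
Write $E_k=E(\tau^kB)$ and $M_k=M(\tau^kB)$. Then $E_k\le E_*:=E_0+2C_1$ and $|M_{k+1}-M_k|\le\tau^{-N/2}E_k^{1/2}$. Given $k$, let $j\le k$ be the last index with $|M_j|<L$, or $j=0$ if there is none. By (2), $E_i\le4^{j+1-i}E_*$ for $j<i\le k$. Hence
$$|M_k|\le\max\{L,|M_0|\}+3\tau^{-N/2}E_*^{1/2}.$$
This bound is locally uniform in the center of $B$, and Lebesgue's differentiation theorem gives $\nabla u\in L^\infty_{\rm loc}$. □

**Theorem 6.** *Suppose that $N=2$ and $f\in\mathcal D'(\Omega)$, or that $N\ge2$ and $f\in L^1_{\rm loc}(\Omega)$. If $P(u,f)$ has at least three elements, then $P(u,f)=(1,\infty)$.*

*Proof.* The argument has four steps. The second treats the plane, and the last two treat integrable data.

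*Step 1. Reduction to a chain rule.*

Let $p_1<p_2<p_3$ belong to $P(u,f)$. By Lemma 5, $\xi:=\nabla u$ is locally bounded. For $i=1,2$ put $a_i(\rho)=\rho^{p_{i+1}-2}-\rho^{p_1-2}$ and $G_i(\zeta)=a_i(|\zeta|)\zeta$, with $G_i(0)=0$. Then
$$\operatorname{div}G_1(\xi)=\operatorname{div}G_2(\xi)=0. \tag{3}$$
With $\alpha=p_2-p_1$ and $\beta=p_3-p_1$, the ratio $r=a_1/a_2=(\rho^\alpha-1)/(\rho^\beta-1)$ extends continuously to $\rho=1$. For $\rho\neq1$, the inequality of arithmetic and geometric means gives
$$r'(\rho)=-\frac{\rho^{\alpha-1}\big[(\beta-\alpha)\rho^\beta+\alpha-\beta\rho^{\beta-\alpha}\big]}{(\rho^\beta-1)^2}<0. \tag{4}$$
It is enough to prove that
$$\operatorname{div}\big(a(|\xi|)\xi\big)=0\quad\text{for all }a\in C_c^\infty\big((0,1)\cup(1,\infty)\big). \tag{5}$$
Indeed, $A_p(\xi)-A_{p_1}(\xi)$ is locally bounded and vanishes where $|\xi|\in\{0,1\}$. It is thus a dominated limit of fields as in (5), and so $\Delta_pu=\Delta_{p_1}u$ for all $p>1$.

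*Step 2. Identity (5) holds if $N=2$.*

This is an instance of the planar chain rule of [7]; we include a direct proof. On a disc $D\Subset\Omega$, (3) provides a Lipschitz map $\Psi=(\psi_1,\psi_2)$ with $\nabla\psi_i=a_i(|\xi|)\xi^\perp$. In particular $\det D\Psi=0$ a.e. By (4), $r$ is injective, so we may define a Borel function $H$ on $R^2$ by
$$H\big(sa_1(\rho),sa_2(\rho)\big)=sa(\rho)\qquad(s\in R,\ \rho>0,\ \rho\ne1),$$
and $H=0$ elsewhere. It is bounded on the unit circle, and $H(sy)=sH(y)$ for all real $s$. Moreover $H(\partial_k\Psi)=a(|\xi|)(\xi^\perp)_k$ a.e., for $k=1,2$.

Let $\gamma$ parametrize the boundary of a coordinate rectangle in $D$, and let $\Gamma=\Psi\circ\gamma$. Since $\det D\Psi=0$, Stokes' theorem for Lipschitz maps gives $\int\omega(\Gamma)\cdot\Gamma'\,dt=0$ for every smooth field $\omega$ on $R^2$.

The image $Y$ of $\Gamma$ is rectifiable. It has a Borel unit tangent field $e$, and $\Gamma'=\pm|\Gamma'|e(\Gamma)$ a.e. Let $n(y)$ be the sum of these signs over $\Gamma^{-1}(y)$. By the area formula, $\int_Y(\omega\cdot e)\,n\,d\mathcal H^1=0$ for every $\omega$, so $n=0$ a.e. on $Y$. The area formula then also gives
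$$\int H(\Gamma')\,dt=\int_YH(e)\,n\,d\mathcal H^1=0 .$$
For almost every translate of a given rectangle, the left side is the circulation of $a(|\xi|)\xi^\perp$. The mollifications of this field are therefore curl free, which proves (5).

*Step 3. Let $f\in L^1_{\rm loc}$, $q=p_3$ and $\delta_hg=g(\cdot+h)-g$. For each compact $K\subset\Omega$,*
$$\int_K|\delta_hV(\xi)|^2\,dx=o(|h|)\qquad(h\to0). \tag{6}$$

Take $0\le\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $K$, and test $-\Delta_qu=f$ with the Lipschitz function $\delta_{-h}(\eta\,\delta_hu)$. This gives
$$\int\eta\,\delta_hA_q(\xi)\cdot\delta_h\xi=-\int\delta_hu\;\delta_hA_q(\xi)\cdot\nabla\eta+\int f\,\delta_{-h}(\eta\,\delta_hu).$$
The first term on the right is $o(|h|)$, because $|\delta_hu|\le C|h|$ and $\delta_hA_q(\xi)\to0$ in $L^1_{\rm loc}$. The functions $|h|^{-1}\delta_{-h}(\eta\,\delta_hu)$ are uniformly bounded and supported in a fixed compact set. Their $L^1$ norms are at most $\|\nabla(\eta\,\delta_hu)\|_{L^1}$, which tends to $0$. Since $f\in L^1_{\rm loc}$, the second term is also $o(|h|)$. Lemma 2 now gives (6).

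*Step 4. Estimate (6) implies (5).*

We use a commutator argument of the type in [12, 13], with some care near $\xi=0$. By (4), the Wronskian of $a_1,a_2$ does not vanish for $\rho\ne1$. Hence there are smooth $\beta_1,\beta_2$, supported in $\operatorname{supp}a$, with $a=\sum\beta_ia_i$ and $a'=\sum\beta_ia_i'$. The field $G(\zeta)=a(|\zeta|)\zeta$ then satisfies $DG(\zeta)=\sum\beta_i(|\zeta|)DG_i(\zeta)$.

Let $\chi_\varepsilon\ge0$ be a standard mollifier and $\xi_\varepsilon=\chi_\varepsilon*\xi$. Fix $x$ in a compact set $K\subset\Omega$, and write $\zeta=\xi_\varepsilon(x)$ and $B=B_\varepsilon(x)$. By (3),
$$\operatorname{div}G(\xi_\varepsilon)(x)=-\sum_i\beta_i(|\zeta|)\int\nabla\chi_\varepsilon(x-y)\cdot\big[G_i(\xi(y))-G_i(\zeta)-DG_i(\zeta)(\xi(y)-\zeta)\big]dy .$$
This vanishes unless $|\zeta|\ge\kappa$, where $\kappa>0$ depends only on $a$. When $|\zeta|\ge\kappa$, the bracket is at most $C|\xi(y)-\zeta|^2$, since $\xi$ is bounded near $K$.

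In that case the set $Y=\{y'\in B:|\xi(y')|\ge\kappa/2\}$ has measure at least $|B|/C$. For $y'\in Y$, Lemma 2 gives
$$\langle|\xi-\zeta|^2\rangle_B\le C\langle|\xi-\xi(y')|^2\rangle_B\le C\langle|V(\xi)-V(\xi(y'))|^2\rangle_B .$$
Average over $y'\in Y$ and integrate over $x\in K$. With $K'$ a slightly larger compact set, we obtain
$$\int_K|\operatorname{div}G(\xi_\varepsilon)|\le\frac C\varepsilon\sup_{|h|\le2\varepsilon}\int_{K'}|\delta_hV(\xi)|^2\longrightarrow0 .$$
As $G(\xi_\varepsilon)\to G(\xi)$ in $L^1_{\rm loc}$, (5) follows. □

**Proposition 7.** *Every subset of $(1,\infty)$ with at most two elements equals $P(u,f)$ for some smooth $u$ and $f$.*

*Proof.* Translate $\overline\Omega$ into $\{x_1>0\}$. First, $P(0,1)=\emptyset$. Next, $u=x_1^2/2$ has $\Delta_su=(s-1)x_1^{s-2}$, so $P(u,-\Delta_pu)=\{p\}$.

For $p<q$, define $\rho(r)>1$ by $\rho^{q-1}-\rho^{p-1}=r^{1-N}$, and let $u$ be radial with $u'=\rho$. Then $\Delta_su=\Delta_pu$ exactly when $r^{N-1}(\rho^{s-1}-\rho^{p-1})$ is locally constant. In that case $\rho^{s-1}-\rho^{p-1}=c(\rho^{q-1}-\rho^{p-1})$ on an interval of values of $\rho$, which forces $s\in\{p,q\}$. So $P(u,-\Delta_pu)=\{p,q\}$. □

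## 3. Exponent Sets for Distributional Data in Higher Dimensions

Our examples consist of disjoint regions. In each region, $|\nabla u|$ takes only the value $1$ and one further value $\rho$. The next lemma produces a single region. For $0<\rho<1$ and $z=(\xi,m)\in R^N\times R^N$, put $\theta(z)=\xi\cdot m/\rho$ and
$$\mathcal U_\rho=\{z:|m|<\theta,\ |\xi-\rho m|<1-\theta\},\qquad\mathcal K_\rho=\{(e,0):|e|=1\}\cup\{(\rho e,e):|e|=1\}.$$
The set $\mathcal U_\rho$ is open, and $|\xi|,|m|<1$ on it. For $N=2$, $\mathcal K_\rho$ corresponds to a two-well problem with one singular well; compare [14, 15]. The oscillation scheme below is the standard one of convex integration (cf. [16]).

**Lemma 8.** *Let $O\subset R^N$ be bounded and open, and let $z_0:O\to\mathcal U_\rho$ be continuous. There are a Lipschitz function $\varphi$ on $R^N$, vanishing outside $O$, and $\psi\in L^\infty(O;R^N)$ such that $z_0+(\nabla\varphi,\psi)\in\mathcal K_\rho$ a.e. in $O$ and $\int_O\psi\cdot\nabla\eta=0$ for all $\eta\in C^1(R^N)$.*

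*Proof.* Put $d(z)=\frac12\max\{\theta(1-\theta),\,1-\theta-|\xi-\rho m|\}$. This function is continuous and is positive on $\mathcal U_\rho$. Its zeros in $\overline{\mathcal U}_\rho$ lie in $\mathcal K_\rho$: if $\theta=0$, then $m=0$ and $|\xi|=1$; if $\theta=1$, then $\xi=\rho m$ and $|m|=1$.

*Step 1. For each $z\in\mathcal U_\rho$ there is $w=(\alpha,\beta)$ with $\alpha\cdot\beta=0$, $|w|\ge d(z)$ and $[z-w,z+w]\subset\mathcal U_\rho$.*

If the second term in $d(z)$ is the larger one, take $\beta=0$ and $\alpha\perp m$ with $|\alpha|=d(z)$.

Otherwise put $v=m/\theta$ and $\zeta=\xi+\rho m$. Then $0<|v|<1$ and $v\cdot\zeta=\rho(1+\theta|v|^2)$. Consider $e\cdot\zeta$ on the connected cap $\{|e|=1,\ v\cdot e\ge|v|^2\}$. At $e=v/|v|$ it exceeds $\rho(1+\theta)$, because $(1-|v|)(1-\theta|v|)>0$. At $e=v+n$, where $n\perp v$, $|n|^2=1-|v|^2$ and $n\cdot\zeta\le0$, it is less than $\rho(1+\theta)$. So some $e$ in the cap satisfies $e\cdot\zeta=\rho(1+\theta)$, that is,
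$$(\rho e-\xi)\cdot(e-m)=0 .$$
Consequently $\theta$ is affine along the line $z_t=(\xi_t,m_t)=(1-t)z+t(\rho e,e)$. Writing $c=(1-t)\theta$, we have $\theta_t=c+t$ and $m_t=cv+te$. For $t<1$, both $|\xi_t-\rho m_t|$ and $1-\theta_t$ are $1-t$ times their initial values. Also
$$\theta_t^2-|m_t|^2=c^2(1-|v|^2)+2ct(1-v\cdot e),\qquad0<1-v\cdot e\le1-|v|^2 .$$
For $0\le t\le\theta/2$ this is positive. For $-\theta/2\le t<0$ it is at least $c(1-|v|^2)(c+2t)>0$. As $\theta_t>0$ in both cases, $z_t\in\mathcal U_\rho$ for $|t|\le\theta/2$. Take $w=\frac\theta2(\rho e-\xi,e-m)$, for which $|w|\ge\theta(1-\theta)/2$.

*Step 2. For continuous $z:O\to\mathcal U_\rho$ there are $w^{(k)}=(\nabla\varphi_k,\psi_k)$, with $\varphi_k,\psi_k\in C_c^\infty(O)$ and $\operatorname{div}\psi_k=0$, such that $z+w^{(k)}$ takes values in $\mathcal U_\rho$, $w^{(k)}\rightharpoonup0$ in $L^2$, and $\lim\|w^{(k)}\|^2_{L^2}\ge\frac18\int_Od(z)^2$.*

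Let $w(x)$ be the vector from Step 1 at $z(x)$. For every sufficiently small closed ball $B$ centered at $x$, the set $\{z(y)+tw(x):y\in B,\ |t|\le1\}$ is a compact subset of $\mathcal U_\rho$. By continuity and Vitali's theorem, finitely many disjoint balls $B_i\subset O$ of this kind, with centers $x_i$, satisfy $\sum|w(x_i)|^2|B_i|\ge\frac12\int_Od(z)^2$.

On $B_i$ write $w(x_i)=(\alpha,\beta)$, and choose a unit vector $n\perp\beta$ with $\alpha=(\alpha\cdot n)n$. Choose $\chi\in C_c^\infty(\operatorname{int}B_i)$ with $0\le\chi\le1$ and $\int\chi^2\ge|B_i|/2$. Set
$$h=k^{-1}\chi\sin(kn\cdot x),\qquad\varphi_k=(\alpha\cdot n)h,\qquad\psi_k=(n\cdot\nabla h)\beta-(\beta\cdot\nabla h)n .$$
Then $\operatorname{div}\psi_k=0$ and $w^{(k)}=\chi\cos(kn\cdot x)\,w(x_i)+O(1/k)$ uniformly. The claim follows on discarding finitely many $k$.

*Step 3. Passage to the limit.*

Use Step 2 to define $z_k=z_{k-1}+w_k$, with $\|w_k\|^2\ge\frac19\int_Od(z_{k-1})^2$ and $|(w_k,w_i)_{L^2}|\le2^{-k}$ for $i<k$. Then
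$$\Big|\,\|z_l-z_j\|^2-\sum_{j<k\le l}\|w_k\|^2\Big|\le2\sum_{k>j}k2^{-k}.$$
Since $(z_k)$ is bounded, $\sum\|w_k\|^2<\infty$, and so $(z_k)$ converges in $L^2$. The limit lies in $\overline{\mathcal U}_\rho$ and satisfies $d=0$ a.e. The potentials are uniformly Lipschitz and vanish outside $O$, and the divergence condition passes to the limit. □

Let $\mathcal F$ be the class of real series $F(\lambda)=\sum_jc_j\rho_j^\lambda$ with $\sum|c_j|<\infty$ and $0<\rho_j\le1$. It is closed under products. The next proof uses the idea behind the known embedding of Müntz spaces into the space of convergent sequences (see [4]).

**Lemma 9.** *If $\Lambda\subset(0,\infty)$ and $\sum_{\lambda\in\Lambda}\lambda/(1+\lambda)^2<\infty$, then $\Lambda$ is the set of common positive zeros of two series $F_1,F_2\in\mathcal F$.*

*Proof.* Fix $\mu\in(0,\infty)\setminus\Lambda$. We first find a member of $\mathcal F$ that vanishes on $\Lambda$ but not at $\mu$.

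The numbers $w_i=e^{-\lambda}$, where $\lambda\in\Lambda$ and $\lambda<\mu$, satisfy $\sum(1-w_i)<\infty$. Let $\mathcal B$ be their Blaschke product. In the unit disc,
$$|\mathcal B'(w)|\le\sum\frac{1-w_i^2}{|1-w_iw|^2},\qquad|1-w|\le2|1-w_iw| .$$
So $(1-w)^2\mathcal B(w)$ has a bounded derivative, and by Parseval's identity and the Cauchy–Schwarz inequality its Taylor coefficients are absolutely summable. Thus $(1-e^{-\lambda})^2\mathcal B(e^{-\lambda})$ belongs to $\mathcal F$. It vanishes on $\Lambda\cap(0,\mu)$ and not at $\mu$.

Next let $X$ be the span of $x$ and the powers $x^{\lambda/\mu}$, where $\lambda\in\Lambda$ and $\lambda>\mu$. By Lemma 4, sufficiently fine finite nets in the intervals $[1-2^{1-k},1-2^{-k}]$, $k\ge1$, together with the point $1$, form a countable compact set $\{x_j\}\subset(0,1]$ such that
$$\max_{[0,1]}|g|\le2\sup_j|g(x_j)|\qquad(g\in X).$$
Lemma 4 also shows that $g\mapsto g'(0)$ is bounded on $X$. The Hahn–Banach and Riesz theorems give $g'(0)=\sum c_jg(x_j)$ on $X$, with $\sum|c_j|<\infty$. The series $\sum c_j(x_j^{1/\mu})^\lambda$ equals $1$ at $\mu$ and vanishes on $\Lambda\cap(\mu,\infty)$. The product of our two series is as required.

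Let $F_1$ be one such product. It is analytic and not identically zero, so it has at most countably many positive zeros $\mu_k\notin\Lambda$. The elements of $\ell^1((0,1])$ whose series vanish on $\Lambda$ form a Banach space. Each condition $F(\mu_k)=0$ defines a proper closed subspace of it. Baire's theorem supplies $F_2$ outside all these subspaces. □

**Theorem 10.** *Let $N\ge3$. A proper subset $P$ of $(1,\infty)$ is an exponent set on $\Omega$ if and only if*
$$\sum_{p\in P}\frac{p-1}{p^2}<\infty. \tag{7}$$
*When (7) holds, $P=P(u,f)$ for some $1$-Lipschitz $u$ and some $f$ that is the divergence of a bounded field.*

*Proof.* Step 1 proves necessity, and Steps 2–4 construct the pair $(u,f)$.

*Step 1. Condition (7) is necessary.*

We follow the classical proof of Müntz's theorem [17, Chapter 15]. We may assume that $P=P(u,f)$ is infinite, so that $u$ is locally Lipschitz by Lemma 5. For a test function $\eta$, put
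$$F(z)=\int_{\{\nabla u\ne0\}}|\nabla u|^{z-1}\nabla u\cdot\nabla\eta\,dx-f(\eta).$$
For large $L$, the function $L^{-z}F(z)$ is bounded and holomorphic in $\operatorname{Re}z>0$, and it vanishes on $P-1$. As $P\ne(1,\infty)$, we can choose $\eta$ with $F\not\equiv0$. The Blaschke condition on its zeros gives (7).

*Step 2. A branching tube in $R^3$.*

This step is modeled on the self-similar mixing in [6]. We keep the branches apart so that a potential can be placed on them.

Let $S=[-\frac12,\frac12]^2$ and $\ell=1/32$. For $i=1,\dots,4$, let $k_i=(2i-5)/8$, and let $d_1,\dots,d_4$ be
$$(-\tfrac14,-\tfrac14),\quad(\tfrac14,-\tfrac14),\quad(-\tfrac14,\tfrac14),\quad(\tfrac14,\tfrac14).$$
Let $\gamma_i(\tau)$ and $\omega(\tau)$ be affine on $[0,1]$ and on $[1,2]$, with
$$\gamma_i(0)=(0,\ell k_i),\quad\gamma_i(1)=(0,k_i/2),\quad\gamma_i(2)=d_i,\qquad\omega(0)=\omega(1)=1,\quad\omega(2)=\tfrac12 .$$
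For $y\in S$ put
$$X_i(\tau,y)=\gamma_i(\tau)+\ell\Big(\omega(\tau)y_1,\frac{y_2}{4\omega(\tau)}\Big).$$
The four rectangles $X_i(\tau,S)$ have constant area and lie in $[-\frac38,\frac38]^2$. At $\tau=0$ they tile $\ell S$. For $0\le\tau\le1$ they move apart in the second coordinate. For $1\le\tau\le2$ their centers differ by at least $1/10$ in some coordinate, so their mutual distances exceed $\ell$. At $\tau=2$ they are the squares $d_i+\frac\ell2S$.

Let $T\subset S\times(0,1]$ consist of the points
$$\big(z+2^{-n}X_i(\tau,y),\ t\big),\qquad 2^{-n-1}\le t\le2^{-n},\quad\tau=4-2^{n+2}t, \tag{8}$$
where $n\ge0$, $y\in S$, $1\le i\le4$, and $z$ runs over the centers of the $4^n$ dyadic subsquares of $S$ of side $2^{-n}$. Consecutive generations fit together. Give the point (8) the *label* $s=y_1+\frac12\in[0,1]$. Labels agree where pieces meet.

Let $T^\circ$ be the open part of $T$ on which $y\in\operatorname{int}S$ and $\tau\notin\{0,1,2\}$. It has full measure in $T$. Let $b$ be the derivative of (8) in $t$. This field is smooth on $T^\circ$, its third component is $1$, and $|b|\le b_0$ for an absolute constant $b_0$. We record three properties.

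(i) A point of $T$ at height $t$ has distance at least $t/8$ from $\partial S\times R$. This is immediate from (8).

(ii) If $x,\bar x\in T$ have heights $t\ge\bar t$, then $\bar t\,|s(x)-s(\bar x)|\le C|x-\bar x|$.

Suppose first that $t=\bar t$. On one rectangle, $s$ is affine with slope at most $2/(\ell t)$. When $\tau\le1$, the same affine formula holds on all four rectangles in a dyadic square. In every other case the two points are at least $\ell t$ apart. This proves (ii) for equal heights. In general, follow curves (8) from $x$ down to height $\bar t$. This preserves the label and moves the point by at most $b_0|x-\bar x|$.

(iii) If $I\subset[0,1]$ is an interval and $\eta\in C^1(R^3)$ vanishes at $t=1$, then
$$\int_{T\cap\{s\in I\}}b\cdot\nabla\eta=-\ell^2|I|\int_S\eta(x',0)\,dx'. \tag{9}$$

Indeed, integrate along the curves (8), which preserve labels and horizontal area. The contributions at the junctions cancel. The part above height $2^{-n}$ therefore equals minus the integral of $\eta$ over the section of $T\cap\{s\in I\}$ at that height. This section has area $4^{-n}\ell^2|I|$ in each dyadic square of side $2^{-n}$. Letting $n\to\infty$ gives (9).

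*Step 3. Prescribing a source.*

Write $x=(x',t,x'')\in R^2\times R\times R^{N-3}$, and regard $s$ and $b$ as independent of $x''$, with the last $N-3$ components of $b$ equal to zero. Put
$$W=R^2\times(-1,1)^{N-2},\qquad\Sigma=\{x:x'\notin\operatorname{int}S\text{ or }t\le0\},$$
and let $\sigma$ be surface measure on $W\cap\{x'\in S,\ t=0\}$.

*There is $\delta\in(0,1)$ with the following property. If $0<\rho_j\le\delta$, $c_j\ge0$ and $\sum c_j\le\delta$, then some $1$-Lipschitz function $v$ on $R^N$ vanishes on $\Sigma$ and satisfies*
$$\operatorname{div}\big(\mathbf 1_{\{|\nabla v|<1\}}A_p(\nabla v)\big)=\Big(\sum_jc_j\rho_j^{p-1}\Big)\sigma\quad\text{in }W,\text{ for all }p>1. \tag{10}$$

Set $\kappa=1/(16b_0)$ and $r_n=2^{-n}\delta$, and require $\delta\le\kappa\ell^2/2$. Place the index $j$ in group $n\ge0$ if $r_n/2<\rho_j\le r_n$. Assign to $j$ an open interval $I_j$ of length $c_j/(\kappa\ell^2)$. Lay the intervals of group $n$ side by side, so that they fill a closed interval $J_n$ up to a countable set; $J_n$ may be a point.

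Arrange $J_0,J_1,\dots$ from left to right, starting at $0$ and leaving a gap of length $2^{-n-2}$ after $J_n$. They accumulate at a point $s_*\le1$. The set $J=\{s_*\}\cup\bigcup J_n$ is compact. Let $g=2b_0r_n$ on $J_n$, let $g$ be affine on the gaps, and let $g=0$ on $[s_*,1]$. Both $\max g$ and the Lipschitz constant of $g$ are at most $4b_0\delta$.

Define $v_0=t\,g(s)$ on $T\times R^{N-3}$ and $v_0=0$ on $\Sigma$. By (i) and (ii), $v_0$ is $C\delta$-Lipschitz, with $C$ absolute. Fix $\delta$ so that $C\delta\le\frac14$, and extend $v_0$ to a $\frac14$-Lipschitz function on $R^N$.

The sets
$$O_j=\{x\in W:(x',t)\in T^\circ,\ s\in I_j\}$$
are bounded, open and disjoint. If $j$ is in group $n$, then $\nabla v_0=2b_0r_ne_3$ on $O_j$. For $z_0=(\nabla v_0,\kappa b)$ and $\rho=\rho_j$, we get
$$\theta=\frac{2\kappa b_0r_n}{\rho_j}\in\Big[\frac18,\frac14\Big),\qquad|\kappa b|\le\frac1{16},\qquad|\nabla v_0-\rho_j\kappa b|\le\frac5{16}.$$
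So $z_0$ maps $O_j$ continuously into $\mathcal U_{\rho_j}$. Let $\varphi_j,\psi_j$ be given by Lemma 8, and put $v_1=v_0+\sum\varphi_j$. Every partial sum is $1$-Lipschitz, so $v_1$ is too. By the definition of $\mathcal K_{\rho_j}$,
$$\mathbf 1_{\{|\nabla v_1|<1\}}A_p(\nabla v_1)=\rho_j^{p-1}(\kappa b+\psi_j)\quad\text{a.e. in }O_j. \tag{11}$$

The set $Z=\Sigma\cup\{x:(x',t)\in T,\ s\in J\}$ is closed, and $v_1$ is bounded on it. Define
$$v(x)=\min_{y\in Z}\big(v_1(y)+|x-y|\big).$$
Then $v$ is $1$-Lipschitz and equals $v_1$ on $Z$. For $x\notin Z$, it decreases at unit rate along the segment from $x$ to a minimizing $y$. Hence $|\nabla v|=1$ a.e. outside $Z$. Also $\nabla v=0$ a.e. on $\Sigma$, and $(Z\setminus\Sigma)\cap W$ differs from $\bigcup O_j$ by a null set. For $\eta\in C_c^\infty(W)$, formulas (11) and (9) now give
$$\int_{\{|\nabla v|<1\}}A_p(\nabla v)\cdot\nabla\eta=\sum_j\rho_j^{p-1}\kappa\int_{O_j}b\cdot\nabla\eta=-\sum_jc_j\rho_j^{p-1}\int\eta\,d\sigma ,$$
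which is (10).

*Step 4. Condition (7) is sufficient.*

Translations and the rescalings $u\mapsto cu(\cdot/c)$, with the corresponding change of $f$, preserve exponent sets and Lipschitz constants. We may therefore assume that $e_1/2\in\Omega\subset W$.

Apply Lemma 9 to $\Lambda=P-1$. Multiplying $F_1,F_2$ by a small constant and by $\delta^\lambda$, we may assume that $\rho_j\le\delta$ and $\sum|c_j|\le\delta$ in both series. Split $F_k=F_k^+-F_k^-$ according to the signs of the coefficients, and let $v_k^\pm$ be the functions that Step 3 associates with $F_k^\pm$. With $\tilde x=(x',-t,x'')$, put
$$u(x)=v_1^+(x)-v_1^-(\tilde x)+v_2^+(x-e_1)-v_2^-(\tilde x-e_1),\qquad f=-\operatorname{div}\big(\mathbf 1_{\{|\nabla u|=1\}}\nabla u\big).$$
The four terms of $u$ are nonzero on disjoint open sets, so $u$ is $1$-Lipschitz. Odd reflection reverses the sign of the source in (10). Writing $\sigma'$ for the translate of $\sigma$ by $e_1$, we conclude that
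$$\Delta_pu+f=F_1(p-1)\,\sigma+F_2(p-1)\,\sigma'\quad\text{in }\Omega,\text{ for all }p>1 .$$
The restrictions of $\sigma$ and $\sigma'$ to $\Omega$ are nonzero and mutually singular. Thus $p\in P(u,f)$ exactly when $F_1(p-1)=F_2(p-1)=0$, that is, when $p\in P$. □

**Corollary 11.** *Let $N\ge3$, let $\partial\Omega$ be Lipschitz, and let $p_1,\dots,p_M>1$. There are Lipschitz boundary data $w$ and a distribution $f\in\bigcap_{p>1}(W_0^{1,p}(\Omega))^*$ for which (E) has a Lipschitz solution that solves $-\Delta_pu=f$ for no other $p>1$.*

*Proof.* A finite set satisfies (7). Take $(u,f)$ from Theorem 10 and $w=u|_{\partial\Omega}$. □

**Remark 12.** For any $f\in\mathcal D'(\Omega)$, a common solution for $p=2,3,4,\dots$ solves the equation for every $p>1$. If $N\ge3$, a common solution for $p=2,4,8,\dots$ may solve it for no other exponent. By Theorem 6, the datum $f$ in such an example is not locally integrable. We do not know whether it can be a Radon measure.

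**Remark 13.** Finally, consider (E) with $w=0$ and three exponents $p_1<p_2<p_3$, on a connected $\Omega$ with $C^1$ boundary. Write $p_2=\vartheta p_1+(1-\vartheta)p_3$. Combining the equations so that $f$ cancels, and testing with $u$, gives
$$\int_\Omega\big(\vartheta|\nabla u|^{p_1}+(1-\vartheta)|\nabla u|^{p_3}-|\nabla u|^{p_2}\big)=0 .$$
The integrand is nonnegative and vanishes only where $|\nabla u|\in\{0,1\}$. Hence $P(u,f)=(1,\infty)$, whatever $f$ is. For $M\ge3$, the boundary data in Corollary 11 therefore cannot be constant on such a domain.

If, in addition, $f$ is continuous, then $-\Delta u=f$ gives $u\in C^1(\Omega)$, so $|\nabla u|$ is constant. As $u$ has an interior extremum, $u=0$ and $f=0$. In particular, (E) has no solution for $f=1$, $w=0$ and three distinct exponents. The assertion in [5, Proposition 19] that these problems share a solution thus needs a restriction on the data. The convergence theorems of [5] assume a common zero and are not affected by this observation.
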